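# Optimal Time-Lags for Laplace Transform Based Learning of Non-Sectorial Markov Semigroups

Claude

*Autonomous unpublished manuscript*

## Abstract

The resolvent of a Markov generator can be learned by replacing its Laplace integral with a weighted sum of $\ell$ transfer operators. We determine how accurate such a sum can be, in operator norm, when the lags and weights are free and the generator $L$ is not sectorial. For semigroups with $\|Le^{tL}\|\lesssim t^{-p}$, $p>1$, the optimal worst-case error is of order $\ell^{-(p+1)/(2(p-1))}$, with no logarithmic factor. The previous bound for this class was $(\log\ell/\ell)^{1/p}$. The optimal rate is attained with positive weights that do not depend on the process. For underdamped Langevin dynamics, a closed-form rule has error $O(\ell^{-3/2})$. We prove that this is optimal among positive rules for every admissible potential, and that equispaced positive rules cannot beat $\ell^{-1/2}$. We close with the resulting learning bound.

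## 1. Introduction

Markov semigroups describe random dynamics in molecular simulation, climate science and finance. The slow modes of such systems are encoded in the infinitesimal generator (IG). The IG is unbounded, so it is convenient to learn its resolvent, which is bounded and has the same eigenfunctions.

Kostic et al. (2025) do this by approximating the resolvent with a weighted sum of transfer operators (TOs) at several time-lags. When the data are independent trajectories, each lag costs one snapshot per trajectory, and the lags need not be equispaced. This raises a design question: *with a budget of $\ell$ lags, where should they be placed, and how small can the error be?*

For sectorial generators, classical quadrature converges faster than any power of $\ell$. However, underdamped Langevin dynamics, the standard model in molecular simulation, is not sectorial. We answer the question for this process and for the whole scale of semigroups to which it belongs.

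**Related work.** Kostic et al. (2025) bound the error of the trapezoid rule with step $\Delta t$ by $O(\Delta t)$ plus a truncation term, for sectorial IGs. Their bound for uneven lags deteriorates with the ratio of the largest step to the smallest. Kostic et al. (2026) study other weights on a uniform grid. Both papers list underdamped Langevin dynamics as sectorial, but its non-sectorial behavior is well known in the hypoelliptic literature (Hérau & Nier, 2004; Helffer & Nier, 2005).

The closest work is Castillo (2026, Thm. 5.9). For Banach space semigroups with $\|Le^{tL}\|\lesssim t^{-p}$, it proves that the equispaced trapezoid rule has error $O(\Delta t^{1/p})$, and that this exponent is sharp for that rule. Free lags have been studied for self-adjoint and sectorial operators, where exponential sums give the error $e^{-c\sqrt\ell}$ (Stenger, 1993; Braess & Hackbusch, 2005). Those methods need analyticity in time, which fails here.

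Several of our tools are borrowed. Applying the trapezoid rule after a change of variable is classical (Sag & Szekeres, 1964). The gain of $\ell^{-1/2}$ without a logarithm has precedents in discrepancy theory (Spencer, 1985) and sparse trigonometric approximation (DeVore & Temlyakov, 1995). Lower bounds through matrix rank and products of functions appear in Alon (2009) and Hinrichs et al. (2022).

**Contributions.** We find the optimal rate for every $p>1$, with a lower bound that allows complex weights tuned to the process. We give optimal rules in closed form for $p<3$. For underdamped Langevin dynamics we prove matching bounds for each individual potential, and show that no positive reweighting of a uniform grid is competitive. Table 1 gives a summary.

| Aspect | Kostic et al. (2025) | Castillo (2026) | This work |
|---|---|---|---|
| Generators | sectorial | order $p\ge1$ | order $p>1$ |
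| Lags | nearly equispaced | equispaced | free |
| Error with $\ell$ lags | $\log\ell/\ell$ | $(\log\ell/\ell)^{1/p}$ | $\ell^{-\frac{p+1}{2(p-1)}}$ |
| Underdamped Langevin ($p=2$) | not covered | $(\log\ell/\ell)^{1/2}$ | $\ell^{-3/2}$ |
| Optimal over lags and weights | no | no | yes |

*Table 1. Operator norm approximation of the resolvent by TOs. The logarithms come from truncating the uniform grid.*

## 2. Background

**Transfer operators and resolvent.** Let $X$ be a Markov process with invariant probability measure $\pi$. We assume that its TOs $A_tf=\mathbb E[f(X_t)\mid X_0=\cdot]$ form a strongly continuous contraction semigroup on the complex space $\mathcal L^2_\pi$, with generator $L$. For a fixed shift $\mu>0$, the resolvent is
$$R_\mu=(\mu-L)^{-1}=\int_0^\infty e^{-\mu t}A_t\,dt .$$

**Beyond sectorial generators.** A sectorial IG satisfies $\|LA_t\|\lesssim 1/t$. For $p>1$ we consider two conditions.

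**(CP)** *Smoothing of order $p$.* For $0<t\le1$, $A_t$ maps into $\operatorname{dom}(L)$ and $\|LA_t\|\le Mt^{-p}$.

**(QM)** *Quasi-modes of order $p$.* For every large $\omega>0$ there is a unit vector $g\in\operatorname{dom}(L)$ with $\|(L-i\omega)g\|\le M'\omega^{1/p}$.

Condition (CP) defines the class of Crandall & Pazy (1969). On Hilbert spaces it is equivalent to decay of the resolvent like $|\omega|^{-1/p}$ along vertical lines (Wakaiki, 2025). Condition (QM) says that the decay is no faster.

**Example 2.1 (Noisy rotation).** On the circle, add a symmetric $1/p$-stable process to a unit drift. Then $Le^{ikx}=(ik-|k|^{1/p})e^{ikx}$. Maximizing over $k$ gives (CP), and taking $k=\lfloor\omega\rfloor$ gives (QM).

**Example 2.2 (Underdamped Langevin).** In units where mass, friction and temperature equal one,
$$dx_t=v_t\,dt,\qquad dv_t=-(\nabla V(x_t)+v_t)\,dt+\sqrt2\,dW_t,$$
and $\pi\propto e^{-V(x)-|v|^2/2}$. We call $V\in C^\infty(\mathbb R^d)$ *admissible* if it is bounded below, $e^{-V}$ is integrable, and $|\nabla^2V|\le C(1+|\nabla V|)$. Then (CP) and (QM) hold with $p=2$, as we verify in App. D.1.

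## 3. Problem formulation

A *rule* with $\ell$ lags is a measure $\nu=\sum_{j=1}^\ell m_j\delta_{t_j}$ with $t_j\ge0$ and $m_j\in\mathbb C$. It is *positive* if all $m_j\ge0$. Set
$$\widetilde R_\nu=\sum_j m_jA_{t_j},\qquad \operatorname{err}(\nu)=\|R_\mu-\widetilde R_\nu\|.$$
This norm controls the integration bias in Kostic et al. (2025). It also places the spectrum of $\widetilde R_\nu$ in the $\operatorname{err}(\nu)$-pseudospectrum of $R_\mu$.

Let $e_\ell(L)$ be the infimum of $\operatorname{err}(\nu)$ over all rules with $\ell$ lags, and let $e^+_\ell(L)$ be the infimum over positive ones. Testing on the constant function gives
$$\Big|\sum_j m_j-1/\mu\Big|\le\operatorname{err}(\nu).\tag{1}$$
Accurate positive rules therefore have bounded total weight and do not amplify sampling noise.

## 4. Approach and main results

Informally, (CP) says that at time $t$ the semigroup retains frequencies up to $t^{-p}$. The interval $[t,2t]$ then holds up to $t^{1-p}$ oscillations, and $\ell$ lags can resolve them only for $t$ above
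$$\tau=\ell^{-1/(p-1)}.$$
Discarding the layer $[0,\tau]$ would cost an error of order $\tau$. We instead sample it at lags that form no lattice, so that its aliasing errors largely cancel. This gains a factor $\ell^{-1/2}$ and leads to the exponent
$$\kappa=\frac1{p-1}+\frac12=\frac{p+1}{2(p-1)}.$$

For $0<b<1$ and $\ell\ge2$, define the *graded rule*
$$t_j=\tau\Big(\frac{j}{\ell-j}\Big)^{1/b},\qquad m_j=\frac{\ell\,t_j\,e^{-\mu t_j}}{b\,j(\ell-j)},\qquad 1\le j<\ell.\tag{2}$$

**Theorem 4.1.** *Let $p>1$. For every $\ell$ there is a positive rule $\nu$ with $\ell$ lags, depending only on $(\ell,p,\mu)$, such that*
$$\operatorname{err}(\nu)\le C(p,M,\mu)\,\ell^{-\kappa}$$
*for every strongly continuous contraction semigroup on a Hilbert space that satisfies (CP). If $p<3$, one can take (2) with any $0<b<\min\{p-1,(3-p)/2\}$, and the constant then also depends on $b$.*

*Proof sketch.* On each dyadic time interval, a unitary dilation reduces the operator error to a weighted bound on a scalar exponential sum. Poisson summation and van der Corput's lemma give this bound for (2). When $p\ge3$, we choose the lags in the initial layer by discrepancy minimization. The full proof is in App. B.

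**Theorem 4.2.** *Let the Markov generator $L$ satisfy (QM), and let $L^{(2)}$ be the generator of two independent copies of the process. Then $e_\ell(L^{(2)})\ge c\,\ell^{-\kappa}$ for some $c>0$ and all $\ell$. If $L$ also satisfies (CP), then so does $L^{(2)}$, and*
$$e_\ell(L^{(2)})\asymp e^+_\ell(L^{(2)})\asymp\ell^{-\kappa}.$$

The proof is in App. C. With Example 2.1, it shows that Theorem 4.1 is optimal for every $p>1$. It also settles the underlying scalar problem.

**Corollary 4.3.** *On $\Omega_p=\{z:\Re z\ge0,\ |\Im z|\le(\Re z)^p\}$, the best uniform approximation of $1/(\mu+z)$ by sums $\sum_{j\le\ell}m_je^{-t_jz}$ with $t_j\ge0$ has error $\asymp\ell^{-\kappa}$.*

For Langevin dynamics with positive weights, no product structure is needed.

**Theorem 4.4.** *Let $L$ be the underdamped Langevin generator with any admissible potential, in any dimension.*

1. *We have $e^+_\ell(L)\asymp\ell^{-3/2}$. This order is attained by*
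$$t_j=\frac1\ell\Big(\frac j{\ell-j}\Big)^3,\qquad m_j=\frac{3j^2}{(\ell-j)^4}\,e^{-\mu t_j},\qquad1\le j<\ell.\tag{3}$$
2. *Every positive rule supported on the multiples of $\Delta t$ has error at least $c\min\{1,\sqrt{\Delta t}\}$. Every positive rule supported on $\{0,\Delta t,\dots,\ell\Delta t\}$ has error at least $c\,\ell^{-1/2}$. Here $c>0$ depends only on $V$ and $\mu$.*
3. *If $V(x',x'')=U(x')+U(x'')$, then also $e_\ell(L)\asymp\ell^{-3/2}$.*

*Proof sketch.* For the lower bound in part 1, take a narrow nonnegative bump moving at speed of order $\sqrt\ell$. The resolvent spreads it evenly along its path. An accurate positive rule must put comparable mass on at most $\ell$ positions of the bump, which produces a larger $\mathcal L^2$ norm. The full proof is in App. D.

## 5. Learning algorithm

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with feature map $\phi$, and write $(f\otimes g)h=\langle h,g\rangle f$. We insert the new rules into the ridge form of the estimator of Kostic et al. (2025), for $n$ independent stationary trajectories $X^1,\dots,X^n$.

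**Algorithm 1.** Given $\mu$, $\ell$ and a regularization parameter $\gamma>0$:

1. Take the rule $\nu$ of Theorem 4.1, or (3) for Langevin dynamics.
2. Observe each trajectory at time $0$ and at the lags, and set $Y_i=\sum_jm_j\phi(X^i_{t_j})$.
3. Form $\widehat\Sigma=\frac1n\sum_i\phi(X_0^i)\otimes\phi(X_0^i)$ and $\widehat H=\frac1n\sum_i\phi(X_0^i)\otimes Y_i$.
4. Return $\widehat G=(\widehat\Sigma+\gamma)^{-1}\widehat H$.

## 6. Statistical learning guarantees

Let $S:\mathcal H\to\mathcal L^2_\pi$ be the injection and $\Sigma=S^*S$. We use the customary assumptions.

**(BK)** The feature map is bounded.

**(RC)** $R_\mu S=S\Sigma^{(\alpha-1)/2}G_0$ for some bounded $G_0$ and $\alpha\in[1,2]$.

**(SD)** $\lambda_j(\Sigma)\lesssim j^{-1/\beta}$ for some $\beta\in(0,1]$.

**Corollary 6.1.** *Assume (CP), (BK), (RC) and (SD), and let $\gamma=n^{-1/(\alpha+\beta)}$. Then, for any sequence $\ell=\ell(n)$,*
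$$\|R_\mu S-S\widehat G\|=O_{\mathbb P}\big(n^{-\frac{\alpha}{2(\alpha+\beta)}}+\ell^{-\kappa}\big).$$

The proof is a standard regression argument, given in App. E.

**Comparison to other approaches.** For underdamped Langevin dynamics, the two terms balance at $\ell\asymp n^{\alpha/(3(\alpha+\beta))}$, so $n^{1/3}$ snapshots per trajectory always suffice. By Theorem 4.4, an equispaced positive rule needs at least of order $n^{\alpha/(\alpha+\beta)}$ snapshots to make $\operatorname{err}(\nu)$ equally small.

## 7. Conclusion

We determined how many transfer operators are needed to approximate a resolvent throughout the Crandall–Pazy scale. For underdamped Langevin dynamics, accuracy $\varepsilon$ with positive weights takes of order $\varepsilon^{-2/3}$ well-placed lags, against at least $\varepsilon^{-2}$ equispaced ones.

Three limitations remain. For Langevin dynamics with signed weights, our lower bound covers only the potentials in part 3 of Theorem 4.4. For $p\ge3$, our rules are not in closed form. Finally, the lower bounds concern a fixed rule acting on all of $\mathcal L^2_\pi$. They are not statistical minimax bounds, and the bias on a smooth hypothesis space may be smaller.

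# Supplementary Material

App. A states the known results we use. Apps. B and C prove the general upper and lower bounds, App. D treats Langevin dynamics, and App. E proves the learning bound. Constants $c,C>0$ may change from line to line, and never depend on $\ell$, the rule or the scale parameters. We write $\hat\sigma(\xi)=\int e^{-i\xi y}\,d\sigma(y)$.

## A. Background

**(A1) Dilation.** Let $(T_y)$ be a strongly continuous contraction semigroup on a Hilbert space, and let $\rho$ be a finite complex measure on $[0,\infty)$. Then $\|\int T_y\,d\rho(y)\|\le\sup_{\xi\in\mathbb R}|\hat\rho(\xi)|$. This follows from the unitary dilation theorem (Sz.-Nagy & Foias, 1970, Ch. I) and the spectral theorem.

**(A2) Van der Corput's lemma** (Stein, 1993, Ch. VIII). If $\chi\in C_c^\infty((1,4))$ and a smooth real function $\varphi$ has $|\varphi''|\ge\lambda>0$ on $[1,4]$, then $|\int\chi e^{i\varphi}|\le C_\chi\lambda^{-1/2}$.

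**(A3) Partial coloring** (Lovett & Meka, 2012, Thm. 4). Let $u_k\in\mathbb R^m$, $x^0\in[-1,1]^m$ and $c_k\ge0$, with $\sum_ke^{-c_k^2/16}\le m/16$. Then some $x\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\langle x-x^0,u_k\rangle|\le c_k\|u_k\|_2$ for all $k$. The cited theorem has finitely many constraints and coordinates within $\delta$ of $\pm1$. Compactness of the cube gives $\delta=0$ and countably many constraints.

**(A4) Hypoelliptic smoothing** (Hérau, 2007; Villani, 2009, App. A.21; see Zhang, 2020, Thm. 2). For Langevin dynamics with admissible $V$ and $0<t\le1$,
$$\|\nabla_vA_tf\|\le Ct^{-1/2}\|f\|,\qquad\|\nabla_xA_tf\|\le Ct^{-3/2}\|f\|$$
in $\mathcal L^2_\pi$. Moreover, $C_c^\infty$ is a core for $L$ (Helffer & Nier, 2005, Ch. 5).

**(A5) Duhamel's inequality.** If $t\mapsto w_t$ is $C^1$ with values in $\operatorname{dom}(L)$, for the graph norm, then $\|A_tw_0-w_t\|\le\int_0^t\|Lw_r-\partial_rw_r\|\,dr$.

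## B. Proof of Theorem 4.1

Throughout, $T_t=e^{-\mu t}A_t$. For bounded $\ell$ the claim is trivial, so we assume $\ell\ge8$.

### B.1. Reduction to scalar estimates

**Lemma B.1.** *Assume (CP). Let $\sigma$ be a finite complex measure on $[1,4]$, let $s>0$, and put $N=s^{1-p}$. For every integer $K\ge1$,*
$$\Big\|\int T_{sy}\,d\sigma(y)\Big\|\le C_K\sup_{\xi\in\mathbb R}\ |\hat\sigma(\xi)|\,\min\Big\{1,\frac N{1+|\xi|}\Big\}^K.$$

*Proof.* Let $D=I+s^p(\mu-L)$, so that $D^{-1}=\int_0^\infty Ne^{-Ny}T_{sy}\,dy$. Factor
$$\int T_{sy}\,d\sigma=\Big[D^{-K}\int T_{s(y-1)}\,d\sigma\Big]\,(DT_{s/K})^K.$$
The bracket equals $\int T_{sy}\,d\rho$, where $\rho$ is a translate of $\sigma$ convolved $K$ times with the density $Ne^{-Ny}\mathbf 1_{y>0}$. Thus $\rho$ is supported in $[0,\infty)$, and (A1) bounds the bracket by $\sup_\xi|\hat\sigma(\xi)|\,|1+i\xi/N|^{-K}$.

For $s\le1$, (CP) gives $\|DT_{s/K}\|\le1+\mu+MK^p$. For $s>1$, contractivity gives $\|LA_{s/K}\|\le MK^p$, so $\|DT_{s/K}\|\le C_Ks^pe^{-\mu s/K}\le C_KN$. In both cases $\|DT_{s/K}\|\le C_K\min\{1,N\}$. It remains to note that
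$$\frac{\min\{1,N\}}{|1+i\xi/N|}\le\min\Big\{1,N,\frac N{|\xi|}\Big\}\le2\min\Big\{1,\frac N{1+|\xi|}\Big\}.\qquad\square$$

### B.2. The graded rule

Fix $0<b<\min\{1,p-1\}$ and let $\Phi(t)=\ell t^b/(\tau^b+t^b)$. The rule (2) is characterized by $\Phi(t_j)=j$ and $m_j=e^{-\mu t_j}/\Phi'(t_j)$.

Choose $0\le\chi\in C_c^\infty((1,4))$ with $\sum_{q\in\mathbb Z}\chi(2^{-q}y)=1$ for $y>0$. For $q\in\mathbb Z$ set
$$s_q=2^q\tau,\qquad n_q=2^{-b|q|}\ell,\qquad N_q=s_q^{1-p}=2^{-(p-1)q}\ell,$$
$$I_q=\int\chi(t/s_q)\,T_t\,dt,\qquad Q_q=\sum_j\frac{\chi(t_j/s_q)}{\Phi'(t_j)}\,T_{t_j}.$$
Then $R_\mu=\sum_qI_q$ and $\widetilde R_\nu=\sum_qQ_q$, with convergence in norm.

**Lemma B.2.** *We have $\sum_{q\ge0}\|Q_q-I_q\|\le C\ell^{-\kappa}$. For $q<0$,*
$$\|Q_q-I_q\|\le C\ell^{-\kappa}\,2^{-|q|(\frac{3-p}2-b)}.$$

*Proof.* Substituting $t=s_qy$ gives $Q_q-I_q=s_q\int T_{s_qy}\,d\sigma_q$ for a signed measure $\sigma_q$ on $[1,4]$. As a function of $u=\Phi(t)$, the expression $\chi(t/s_q)e^{-i\xi t/s_q}/\Phi'(t)$ lies in $C_c^\infty((0,\ell))$. Poisson summation therefore yields
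$$\hat\sigma_q(\xi)=\sum_{k\ne0}J_k,\qquad J_k=\int\chi(y)\,e^{i(2\pi k\Phi(s_qy)-\xi y)}\,dy.$$
With $\theta=2^{-b|q|}\in(0,1]$, we have $\frac d{dy}\Phi(s_qy)=n_q\varphi_q(y)$, where
$$\varphi_q(y)=\frac{by^{b-1}}{(1+\theta y^b)^2}\quad(q\le0),\qquad\varphi_q(y)=\frac{by^{b-1}}{(\theta+y^b)^2}\quad(q\ge0).$$
On $[1,4]$, uniformly in $q$, all derivatives of $\varphi_q$ are bounded and $\varphi_q\asymp1$. Also $-\varphi_q'\ge c$, because $\varphi_q'/\varphi_q\le(b-1)/y$.

For a large fixed $C_0$, call $k$ *resonant* if $|\xi|/C_0\le|k|n_q\le C_0|\xi|$.

If $k$ is not resonant, the derivative of the phase has modulus at least $c|k|n_q$, and its higher derivatives are $O(|k|n_q)$. Repeated integration by parts gives $|J_k|\le C_r\min\{1,(|k|n_q)^{-r}\}$ for every $r>0$. These terms sum to at most $C_rn_q^{-r}$ for every $r\ge1$. For $r=1$, this uses $\sum_{k\ge1}\min\{1,(kn_q)^{-2}\}\le2/n_q$.

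There are at most $2C_0|\xi|/n_q$ resonant indices, and none unless $|\xi|\ge n_q/C_0$. By (A2), each contributes at most $C|\xi|^{-1/2}$. Hence
$$|\hat\sigma_q(\xi)|\le C_r\,n_q^{-r}+C\,n_q^{-1}|\xi|^{1/2}\,\mathbf 1\{|\xi|\ge n_q/C_0\}.$$

For $q\ge0$, take $r=K+\frac12$ and apply Lemma B.1. Since $\tau\ell^{-1/2}=\ell^{-\kappa}$,
$$\|Q_q-I_q\|\le C_K\,s_qn_q^{-1/2}(N_q/n_q)^K=C_K\,\ell^{-\kappa}\,2^{q(1+b/2-K(p-1-b))}.$$
This is summable for large $K$. For $q<0$ we have $N_q\ge1$, and the choice $r=K=1$ gives $\|Q_q-I_q\|\le Cs_qN_q^{1/2}/n_q$. This is the stated bound. $\square$

If $b<(3-p)/2$, the bounds for $q<0$ are summable. This proves Theorem 4.1 for $p<3$.

### B.3. The initial layer for $p\ge3$

**Lemma B.3.** *For every probability measure $\lambda$ on $[1,4]$ and every integer $m\ge1$, there are $y_1,\dots,y_m\in[1,4]$ such that, with an absolute constant $C$,*
$$\Big|\frac1m\sum_{a=1}^me^{-i\xi y_a}-\hat\lambda(\xi)\Big|\le C\sqrt{\frac{\log(16+|\xi|/m)}m}\qquad\text{for all }\xi\in\mathbb R.$$

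*Proof.* Let $g_1=1$, $g_{2k}(y)=\cos ky$ and $g_{2k+1}(y)=\sin ky$. The function $B_k(x)=\sqrt{x\log(16+k/x)}$ increases in $x$, and $B_k(2^{-r}x)\le2^{-r/2}\sqrt{1+r}\,B_k(x)$ for $r\ge0$.

*Halving.* Take any $2h$ points $y_a$, and start from $0\in[-1,1]^{2h}$. While $h'>0$ coordinates differ from $\pm1$, apply (A3) to those coordinates, with $u_k=(g_k(y_a))_a$ and $c_k^2=32\log(16+k/h')$. This is allowed because $\sum_{k\ge1}(16+k/h')^{-2}\le h'/16$. Each round at least halves $h'$, so we end with signs $\epsilon_a$ satisfying
$$\Big|\sum_a\epsilon_ag_k(y_a)\Big|\le\sqrt{32}\sum_{r\ge0}B_k(2^{1-r}h)\le CB_k(h)\qquad(k\ge1).$$
By the case $k=1$, changing $O(\sqrt h)$ signs makes exactly $h$ of them positive. The bound persists with a larger $C$. Keeping only the positive points changes the empirical mean of $g_k$ by at most $CB_k(h)/h$.

*Iteration.* Start from $2^J m$ points whose empirical measures converge weakly to $\lambda$ as $J\to\infty$, and halve $J$ times. The mean of $g_k$ changes by at most
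$$C\sum_{r\ge0}\frac{B_k(2^rm)}{2^rm}\le C\,\frac{B_k(m)}m.$$
A subsequential limit in $[1,4]^m$ proves the claim for integer $\xi$.

*Real frequencies.* Take $\chi_0\in C_c^\infty((0,2\pi))$ equal to one on $[1,4]$. On $(0,2\pi)$ we can expand $\chi_0(y)e^{-i\xi y}=\sum_ka_ke^{-iky}$ with $|a_k|\le C(1+|k-\xi|)^{-2}$. Now sum the integer estimates, using
$$\log(16+|k|/m)\le\log(16+|\xi|/m)+\log(1+|k-\xi|).\qquad\square$$

Let $p\ge3$ and $b=1/2$. We keep $Q_q$ for $q\ge0$ and replace the other blocks.

For $q<0$ with $n_q\ge1$, apply Lemma B.3 with $\lambda=\chi\,dy/\!\int\chi$ and $m=\lfloor n_q\rfloor$, and set
$$Q_q'=\frac{s_q\int\chi}m\sum_aT_{s_qy_a}.$$
Lemma B.1 with $K=1$ gives
$$\|Q_q'-I_q\|\le Cs_qn_q^{-1/2}\sqrt{\log(16+N_q/n_q)}\le C\ell^{-\kappa}\,2^{-3|q|/4}\sqrt{|q|}.$$
For $q<0$ with $n_q<1$, set $Q_q'=0$. The same bound holds because $\|I_q\|\le3s_q\le3s_qn_q^{-1/2}$.

Summing over $q$ gives a positive rule with error at most $C\ell^{-\kappa}$ and at most $\ell+\sum_{q<0}n_q\le4\ell$ lags. Running the construction with $\lfloor\ell/4\rfloor$ in place of $\ell$ completes the proof. $\square$

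## C. Proofs of Theorem 4.2 and Corollary 4.3

Put $N=2\ell$, $s=c_0N^{-1/(p-1)}$ and $\omega_a=2\pi(N+a)/s$ for $1\le a\le N$. Choose $c_0\in(0,1]$, independently of $\ell$, so small that (QM) applies to each $\omega_a$ and $sM'(4\pi N/s)^{1/p}\le1/4$.

Let $g_a$ be the corresponding quasi-modes and $\psi_a(t)=\langle A_tg_a,g_a\rangle$. By (A5),
$$|\psi_a(t)-e^{i\omega_at}|\le1/4\qquad(0\le t\le s).\tag{4}$$

The semigroup of two independent copies is $A_t\otimes A_t$, and $A_t$ commutes with complex conjugation. Its diagonal matrix coefficient at the unit vector $g_a(x')\overline{g_{a'}(x'')}$ is therefore $\psi_a(t)\overline{\psi_{a'}(t)}$. Given a rule with error $\varepsilon$ for $L^{(2)}$, the $N\times N$ matrices
$$\Gamma_{aa'}=\int_0^\infty e^{-\mu t}\psi_a\overline{\psi_{a'}}\,dt,\qquad\widetilde\Gamma_{aa'}=\sum_{j=1}^\ell m_j\psi_a(t_j)\overline{\psi_{a'}(t_j)}$$
thus differ by at most $\varepsilon$ in each entry. Whatever the weights, $\operatorname{rank}\widetilde\Gamma\le\ell$.

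Let $\Psi,E:\mathbb C^N\to L^2([0,s],dt/s)$ have columns $\psi_a$ and $e^{i\omega_at}$, respectively. Then $E$ is an isometry, and (4) gives $\|\Psi-E\|_{\rm HS}^2\le N/16$. By Mirsky's inequality, $\sum_k(\sigma_k(\Psi)-1)^2\le N/16$. So at least $3N/4$ singular values of $\Psi$ are at least $1/2$.

Restricting the integral defining $\Gamma$ to $[0,s]$ decreases $\Gamma$ in the positive semidefinite order. Hence at least $3N/4$ eigenvalues of $\Gamma$ are at least $e^{-\mu}s/4$. The Eckart–Young theorem now gives
$$N^2\varepsilon^2\ge\|\Gamma-\widetilde\Gamma\|_{\rm HS}^2\ge\Big(\frac{3N}4-\ell\Big)\Big(\frac{e^{-\mu}s}4\Big)^2 .$$
Thus $\varepsilon\ge e^{-\mu}s/(8\sqrt N)=c\,\ell^{-\kappa}$.

If $L$ satisfies (CP), differentiating $A_t\otimes A_t$ shows that $L^{(2)}$ satisfies it with constant $2M$. Theorem 4.1 then gives the matching upper bound. $\square$

For Corollary 4.3, the scalar semigroups $e^{-tz}$ satisfy (CP) uniformly in $z\in\Omega_p$, which gives the upper bound. For Example 2.1, $-L^{(2)}$ has an orthonormal eigenbasis with eigenvalues $|k|^{1/p}+|k'|^{1/p}-i(k+k')\in\Omega_p$. Theorem 4.2 gives the lower bound. $\square$

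## D. Proof of Theorem 4.4

### D.1. Smoothing and quasi-modes

Let $H^1_\pi$ be the weighted Sobolev space. For $u\in\operatorname{dom}(L)\cap H^1_\pi$ and $g\in C_c^\infty$, integration by parts gives
$$\langle Lu,g\rangle=\langle\nabla_xu,\nabla_vg\rangle-\langle\nabla_vu,\nabla_xg\rangle-\langle\nabla_vu,\nabla_vg\rangle .$$
This extends to $g\in H^1_\pi$ by density. The adjoint $A_t^*$ is $A_t$ conjugated by $v\mapsto-v$, so it also obeys (A4).

Take $u=A_{t/2}f$ with $f\in\operatorname{dom}(L)$, and $g=A_{t/2}^*h$. We obtain $|\langle LA_tf,h\rangle|\le Ct^{-2}\|f\|\|h\|$. Since $L$ is closed, (CP) holds with $p=2$. Theorem 4.1 with $b=1/3$ gives the upper bound for (3).

From now on we conjugate by the square root of the density of $\pi$. This unitary map onto $L^2(\mathbb R^{2d})$ preserves positivity and turns the generator into
$$L=v\cdot\nabla_x-\nabla V\cdot\nabla_v+\Delta_v-\tfrac14|v|^2+\tfrac d2 .$$

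Let $s>0$ be small, and let $e_1$ be the first coordinate vector. Let $P_s$ be multiplication by the indicator of the box
$$\Lambda_s=[-1,1]^d\times\big(s^{-1/2}e_1+[-1,1]^d\big).$$
Fix $0\le\zeta\in C_c^\infty((-1,1))$ with $\|\zeta\|_2=1$. For $\rho,w\in(0,1]$ define
$$F_{s,\rho,w}(x,v)=\frac1{\sqrt{\rho w}}\,\zeta\Big(\frac{x_1}\rho\Big)\zeta\Big(\frac{v_1-s^{-1/2}}w\Big)\prod_{k\ge2}\zeta(x_k)\zeta(v_k).$$
These are nonnegative unit vectors supported in $\Lambda_s$, where $\nabla V$ is bounded independently of $s$.

For $0<\eta\le1$ and $s\le\eta^2$, set
$$w=\sqrt{s/\eta},\qquad g=e^{ix_1/w^3}F_{s,1,w},\qquad\omega=\eta^{3/2}s^{-2},\qquad z=i\omega-\frac1{4s}.$$
On the support of $g$ we have $|v_1/w^3-\omega|\le w^{-2}$ and $\big||v|^2-1/s\big|\le Cs^{-1/2}$. The velocity derivatives in $Lg$ have norm $O(w^{-2})$, and the remaining terms have norm $O(s^{-1/2})$. Hence
$$\|(L-z)g\|\le C(\eta/s+s^{-1/2})\le C\eta/s,\tag{5}$$
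with $C$ independent of $\eta$.

Taking $\eta=1$ gives (QM) with $p=2$. In particular, the numerical range contains points $i\omega+O(\sqrt\omega)$, so $L$ is not sectorial. Part 3 of the theorem follows by applying Theorem 4.2 to the dynamics with potential $U$.

### D.2. Decay at high velocity and the mass of a rule

**Lemma D.1.** *For small $s$ and all $t\ge0$, $\|P_sA_t\|\le C(e^{-t/(16s)}+s^2)$. Consequently $\|P_sR_\mu\|\le Cs$.*

*Proof.* Let $u_t=A_tu_0$, with $u_0$ real and of norm one. By Hörmander's theorem, $u$ is smooth for $t>0$. Fix cutoffs $h_0,\dots,h_8\in C_c^\infty$ with values in $[0,1]$, such that $h_0=1$ on $[-1,1]^{2d}$ and $h_{k+1}=1$ on $\operatorname{supp}h_k$. Translate them by $s^{-1/2}e_1$ in $v$, and set $E_k(t)=\int h_ku_t^2\le1$. Integration by parts gives
$$E_k'=\int\Big(-v\cdot\nabla_xh_k+\nabla V\cdot\nabla_vh_k+\Delta_vh_k+\big(d-\tfrac12|v|^2\big)h_k\Big)u_t^2-2\int h_k|\nabla_vu_t|^2.$$
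For small $s$ and $k<8$, it follows that
$$E_k'\le-\frac{E_k}{4s}+Cs^{-1/2}E_{k+1}.$$
Starting from $E_8\le1$, Gronwall's inequality and induction give $E_{8-k}(t)\le C(e^{-t/(8s)}+s^{k/2})$. The case $k=8$ proves the first claim. Integrating it against $e^{-\mu t}$ proves the second. $\square$

**Lemma D.2.** *There are $c_1>0$ and $C_1\ge1$ such that every positive rule with error $\varepsilon\le1$ satisfies, for $t>0$,*
$$\nu([0,t])\le C_1t\quad\text{if }t\ge C_1\varepsilon,\qquad\qquad\nu([0,t])\ge c_1t\quad\text{if }C_1\varepsilon\le t\le c_1.$$

*Proof.* Let $F=F_{s,1,1}$ and $\psi(t)=\langle A_tF,F\rangle\in[0,1]$. Since $\|LF\|\le C/s$, (A5) and Lemma D.1 give a constant $a\in(0,1)$ with
$$\tfrac12\mathbf 1\{t\le as\}\le\psi(t)\le C(e^{-t/(16s)}+s^2).$$
So $as/4\le\langle R_\mu F,F\rangle\le Cs$ for all $s$ below some $s_0$. For $8\varepsilon/a\le s\le s_0$, it follows that
$$as/8\le\int\psi\,d\nu\le Cs.$$

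The right inequality gives $\nu([0,t])\le Ct$ for $8\varepsilon\le t\le as_0$. For $t\ge as_0$, the same bound follows from (1).

Using this bound on the tail, the left inequality gives, for any integer $K\ge1$,
$$as/8\le\nu([0,Ks])+Cs\sum_{k\ge K}(k+1)e^{-k/16}+Cs^2.$$
Fix $K$ large and then take $s$ small. This yields $\nu([0,Ks])\ge as/16$, and setting $t=Ks$ proves the second claim. $\square$

### D.3. Lower bound for arbitrary lags

**Lemma D.3.** *There is $a_1>0$ such that, for small $s$, the function $f=F_{s,s^{3/2},s^{1/2}}$ satisfies*
$$\|P_sA_tf\|\ge\tfrac12\quad(0\le t\le a_1s),\qquad\qquad\|P_sR_\mu f\|\le Cs^{3/2}.$$

*Proof.* For $0\le t\le s$, let $f_t(x,v)=f(x+tv_1e_1,v)$. These are unit vectors supported in $\Lambda_s$, and $\partial_tf_t=v_1\partial_{x_1}f_t$.

The operator $L_1=L-v_1\partial_{x_1}$ contains no derivative in $x_1$. Each derivative of $f_t$ in $v_1$ costs a factor $O(s^{-1/2}+ts^{-3/2})=O(s^{-1/2})$, and $|v|^2\le C/s$ on $\Lambda_s$. Hence $\|L_1f_t\|\le C/s$. By (A5), $\|A_tf-f_t\|\le Ct/s$, which proves the first claim.

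Next set
$$u=\int_0^s\Big(1-\frac ts\Big)f_t\,dt,\qquad r=\int_0^s\Big[\frac1s+\Big(1-\frac ts\Big)(L_1-\mu)\Big]f_t\,dt.$$
Integration by parts in $t$ gives $(\mu-L)u=f-r$, so $R_\mu f=u+R_\mu r$.

A point $(x,v)$ lies in $\operatorname{supp}f_t$ only if $|x_1+tv_1|\le s^{3/2}$ and $v_1\ge s^{-1/2}/2$. This confines $t$ to an interval of length at most $4s^2$. For any family $h_t$ supported in $\operatorname{supp}f_t$, the pointwise Cauchy–Schwarz inequality therefore gives
$$\Big\|\int_0^sh_t\,dt\Big\|^2\le4s^2\int_0^s\|h_t\|^2\,dt.$$
Thus $\|u\|\le2s^{3/2}$ and $\|r\|\le Cs^{1/2}$. By Lemma D.1, $\|P_sR_\mu f\|\le\|u\|+Cs\|r\|\le Cs^{3/2}$. $\square$

Now let $\nu$ be a positive rule with $\ell$ lags and error $\varepsilon$. Put $s=\delta/\ell$, where $\delta>0$ is a small constant. If $C_1\varepsilon>a_1s$, then $\varepsilon\gtrsim1/\ell$ and we are done. Otherwise, Lemma D.2 gives $\nu([0,a_1s])\ge c_1a_1s$.

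The functions $m_jP_sA_{t_j}f$ are nonnegative, so their mutual inner products are nonnegative. Hence
$$\|P_s\widetilde R_\nu f\|^2\ge\frac14\sum_{t_j\le a_1s}m_j^2\ge\frac{(c_1a_1s)^2}{4\ell}.$$
It follows that
$$\varepsilon\ge\|P_s\widetilde R_\nu f\|-\|P_sR_\mu f\|\ge\Big(\frac{c_1a_1}2\,\delta-C\delta^{3/2}\Big)\ell^{-3/2}.$$
Choosing $\delta$ small proves part 1. $\square$

### D.4. Lower bound for equispaced lags

Let $\nu$ be a positive rule supported on the multiples of a small $\Delta t$, with error $\varepsilon$. Use the quasi-mode $g$ of (5), with $s=\eta^{3/4}\sqrt{\Delta t/(2\pi)}$. Then $\omega=2\pi/\Delta t$, so $e^{zt}=e^{-t/(4s)}$ on the support of $\nu$.

By (5) and (A5), $\|A_tg-e^{zt}g\|\le C\eta$ for all $t\ge0$. Combining this with Lemma D.1 gives
$$|\langle A_tg,g\rangle-e^{zt}|\le C\min\{\eta,\ e^{-t/(16s)}+s^2\}\le C\big(\sqrt\eta\,e^{-t/(32s)}+s^2\big).$$
Suppose that $C_1\varepsilon\le s$. Integrating against $\nu$, with Lemma D.2 and (1), gives
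$$\Re\langle\widetilde R_\nu g,g\rangle\ge e^{-1/4}c_1s-C\sqrt\eta\,s-Cs^2.$$
Integrating against $e^{-\mu t}dt$ gives
$$|\langle R_\mu g,g\rangle|\le\omega^{-1}+C\sqrt\eta\,s+Cs^2.$$
Fix $\eta$ small, and recall that $\omega^{-1}=\eta^{-3/2}s^2$. Then $\varepsilon\ge cs$ for all $\Delta t$ below some $\Delta_0$. The same conclusion is immediate if $C_1\varepsilon>s$. Hence $\varepsilon\ge c\sqrt{\Delta t}$.

Any coarser grid is contained in a grid with step in $[\Delta_0/2,\Delta_0]$. This proves the first claim of part 2.

Finally, suppose that $\nu$ is also supported in $[0,\ell\Delta t]$. We may assume that $\varepsilon$ is below a small constant. By (1) and Lemma D.2,
$$\frac1{2\mu}\le\nu([0,\ell\Delta t])\le C_1\max\{\ell\Delta t,\ C_1\varepsilon\}.$$
This forces $\Delta t\ge c/\ell$, and so $\varepsilon\ge c\,\ell^{-1/2}$. $\square$

## E. Proof of Corollary 6.1

Write $\Sigma_\gamma=\Sigma+\gamma$, $\widehat\Sigma_\gamma=\widehat\Sigma+\gamma$ and $G_\gamma=\Sigma_\gamma^{-1}S^*R_\mu S$. By (RC) and spectral calculus, $\|G_\gamma\|\lesssim1$ and $\|R_\mu S-SG_\gamma\|\lesssim\gamma^{\alpha/2}$.

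Let
$$Z=\frac1n\sum_i\phi(X_0^i)\otimes\big(Y_i-G_\gamma^*\phi(X_0^i)\big).$$
Since $\mathbb E\widehat H=S^*\widetilde R_\nu S$, we have
$$\widehat G-G_\gamma=\widehat\Sigma_\gamma^{-1}\big[(Z-\mathbb EZ)+S^*(\widetilde R_\nu-R_\mu)S\big].$$

Positivity of the weights, (1) and (BK) bound $\|Y_i\|$ uniformly in $\ell$. By independence, (BK) and (SD),
$$\mathbb E\|\Sigma_\gamma^{-1/2}(Z-\mathbb EZ)\|_{\rm HS}^2\lesssim\frac{\operatorname{tr}(\Sigma_\gamma^{-1}\Sigma)}n\lesssim\frac{\gamma^{-\beta}}n=\gamma^\alpha.$$
Since $\|\Sigma_\gamma^{-1/2}S^*\|\le1$, Theorem 4.1 gives
$$\|\Sigma_\gamma^{-1/2}S^*(\widetilde R_\nu-R_\mu)S\|\lesssim\ell^{-\kappa}.$$

As $n\gamma/\log n\to\infty$, the operator Bernstein inequality (Fischer & Steinwart, 2020, Lemma 17) gives $\|\Sigma_\gamma^{-1/2}(\widehat\Sigma-\Sigma)\Sigma_\gamma^{-1/2}\|\le1/2$ with probability tending to one. On this event, $\|S\widehat\Sigma_\gamma^{-1}\Sigma_\gamma^{1/2}\|\le2$. Combining these bounds with Markov's inequality gives
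$$\|R_\mu S-S\widehat G\|=O_{\mathbb P}(\gamma^{\alpha/2}+\ell^{-\kappa}).\qquad\square$$
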